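\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Tm}{Theorem}[section]
\newtheorem{Lm}[Tm]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\Cp}{\operatorname{cap}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HS}{\mathrm{HS}}
\newenvironment{pf}{\noindent{\bf Proof}\ }{\hfill$\Box$\medskip}

\title{Capacity and the worst-case sampling size in weighted reproducing
kernel subspaces of $L^2_\nu(\R^d)$ without symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} In this paper, we determine the worst-case number
of samples needed for signals concentrated on a finite union $\Omega$ of unit
lattice cubes, when the weighted reproducing kernel is bounded by
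$A(1+\|x-y\|_1)^{-\alpha}$, $\alpha>d$, and need not be symmetric. For
unweighted symmetric kernels the number of degrees of freedom on $\Omega$ is
$O(A|\Omega|)$. We show that without symmetry the volume has to be replaced by
a capacity $D$ of $\Omega$. We first prove that, in $L^2_\nu(\R^d)$ and with
suitable weights on the samples, a stable sampling inequality holds with $O(D)$
well chosen points, and with high probability with $O(D\ln D)$ independent
points from a density adapted to the kernel. Then, for large $A$, we construct
a smooth kernel for which neither order can be lowered. The construction assumes
a bounded weight if $d=1$ and $\alpha\le3/2$. For a fixed cube, $D$ has order
$A^{3/2}$ if $d=1$ and $\alpha>3/2$, order $A^2/\ln A$ if $d=2$, and order $A^2$
if $d\ge3$. The lower bound of order $D$ holds in $L^p_\nu(\R^d)$ for every
$1\le p<\infty$.

\medskip
\noindent{\bf MR(2020) Subject Classification:} 94A20, 46E22, 31C20.

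\section{Introduction}

Random sampling is a standard way of acquiring signals in several variables,
where good deterministic sampling sets are hard to describe. Sampling
inequalities with random points are known for trigonometric polynomials
\cite{BG1}, bandlimited signals \cite{BG2,BG3}, shift-invariant spaces
\cite{FX}, and the reproducing kernel subspaces of Nashed and Sun \cite{NS},
see \cite{PS,JZL,LSX}. Behind such inequalities lies a count of the degrees of
freedom that the space has on a bounded set.

In \cite{PS}, the kernel was symmetric and had polynomial off-diagonal decay.
Jiang, Zhang and Li \cite{JZL} removed the symmetry and admitted a weight
$\omega$, but they required decay in both variables,
\begin{equation}\label{joint}
|K(x,y)|\,\omega(x-y)\le A(1+\|x\|_1+\|y\|_1)^{-\alpha},\qquad\alpha>d.
\end{equation}
In both settings the Hilbert space case has $O(A|\Omega|)$ degrees of freedom on
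a union $\Omega$ of unit cubes, where $A$ is the constant in the kernel bound.
In fact, \eqref{joint} makes the whole space finite dimensional (Lemma
\ref{old}). Li, Sun and Xian \cite{LSX} treated non-symmetric kernels with
$O(|\Omega|\ln|\Omega|)$ random samples, with a constant that depends on a
H\"older norm of the kernel. It is natural to ask how far \cite{JZL} can be
improved, by dropping the symmetry and keeping only off-diagonal decay. The
Cauchy--Schwarz inequality then gives $O(A^2|\Omega|)$ degrees of freedom, and
we know of no earlier bound between $A|\Omega|$ and $A^2|\Omega|$. In this
paper, we find the exact order, which in general is neither of the two.

All functions are real-valued. As in \cite{JZL}, let $\omega$ and $\nu$ be
continuous, even and positive, with
\[
\omega(x+y)\le\omega(x)\omega(y),\qquad \nu(x+y)\le C_0\,\omega(x)\nu(y).
\]
Then $\omega\ge1$. Write $\|f\|_{L^p_\nu}=\|\nu f\|_{L^p}$ for $1\le p<\infty$.
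Fix $\alpha>d$ and put $h(x)=(1+\|x\|_1)^{-\alpha}$. For $A\ge1$, let $\KK(A)$
be the class of continuous kernels with
\begin{equation}\label{class}
|K(x,y)|\,\omega(x-y)\le A\,h(x-y),\qquad
\int_{\R^d}K(x,z)K(z,y)\,dz=K(x,y).
\end{equation}
The operator $Tf(x)=\int K(x,y)f(y)\,dy$ is a bounded idempotent on
$L^p_\nu(\R^d)$. Its range $V_{K,p}$ consists of continuous functions.

Let $Q_a=a+[0,1)^d$ for $a\in\Z^d$. Throughout, $E\subset\Z^d$ is finite and
nonempty, and $\Omega=\bigcup_{a\in E}Q_a$. Up to a null set, this includes
$C_R=[-R,R]^d$ for positive integers $R$. For $0<\delta<1$, the concentrated
signals are
\[
V_{K,p}(\Omega,\delta)=\big\{f\in V_{K,p}:\
\|f\|^p_{L^p_\nu(\Omega)}\ge(1-\delta)\|f\|^p_{L^p_\nu(\R^d)}\big\}.
\]
We study the sampling inequality
\begin{equation}\label{samp}
L\|f\|_{L^p_\nu}^p\le\sum_{j=1}^n w_j|f(x_j)\nu(x_j)|^p\le U\|f\|_{L^p_\nu}^p,
\qquad f\in V_{K,p}(\Omega,\delta),
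\end{equation}
with $0<L\le U<\infty$ and weights $w_j\ge0$. The inequality of \cite{JZL} is the
case $w_j=1/n$.

For $u\in\ell^2(\Z^d)$, define
\[
\EE_A(u)=A\sum_a u(a)^2+A^2\sum_{\{a,b\}}h(a-b)^2\big(u(a)-u(b)\big)^2,
\]
where the second sum is over unordered pairs. The capacity of $\Omega$ is
\begin{equation}\label{cap}
\Cp_A(\Omega)=\inf\{\EE_A(u):\ u\in\ell^2(\Z^d),\ u\ge1\text{ on }E\}.
\end{equation}
Clearly $\Cp_A(\Omega)\ge A|\Omega|$. Our lower bounds use the assumption
\begin{equation}\label{H}
2\alpha>d+2\qquad\text{or}\qquad\omega\text{ is bounded},
\end{equation}
which holds automatically when $d\ge2$.

Let $p=2$, let $A$ be large, assume \eqref{H}, and put $D=\Cp_A(\Omega)$. Theorem
\ref{main} says that the worst-case size over $\KK(A)$ for \eqref{samp}, with
$U/L$ at most a fixed $\kappa>1/(1-\delta)$, has order $D$ for the best points
and order $D\ln D$ for independent points from the best distribution. If
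$2\alpha>d+2$, then
\[
\Cp_A(C_R)\asymp AR^d+
\begin{cases}
A^{3/2},&d=1,\\
A^2/\ln(2+\sqrt A/R),&d=2,\\
A^2R^{d-2},&d\ge3.
\end{cases}
\]
So the loss of symmetry costs nothing in order when $R\ge\sqrt A$, while on a
fixed cube in dimension $d\ge3$ it squares the sampling size.

Counting degrees of freedom by the trace of a concentration operator goes back
to Landau \cite{La}; see \cite{MRSV} for recent estimates with symmetric
kernels. It is also known that the diagonal of a non-self-adjoint idempotent is
almost unrestricted \cite{GKLNT,LW}, and that it can even vanish in a suitable
basis \cite{LW}. Those results impose no decay on the entries. What is new here
is that decay restricts this cancellation, and that the capacity measures the
restriction from both sides.

The letters $C,c$ denote positive constants that depend only on
$d,\alpha,\omega,C_0$, and in the lower bounds also on $\kappa$. They never
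depend on $A$, $\Omega$ or $K$. The same applies to $\asymp$. We often use that
$h(x-y)\asymp h(a-b)$ for $x\in Q_a$, $y\in Q_b$.

The rest of the paper has four sections. In section 2, we approximate $V_{K,2}$
on $\Omega$ by a subspace of dimension $O(D)$. In section 3, we compute the
capacity of a cube. In section 4, we construct a kernel that attains the
capacity. In section 5, we prove the upper and lower bounds for the sampling
size.

\section{Approximation to $V_{K,2}$}

In this section, we bound the local dimension of $V_{K,2}$ by the capacity. Let
$K\in\KK(A)$ and put $K_\nu(x,y)=\nu(x)K(x,y)/\nu(y)$. Then
$|K_\nu(x,y)|\le C_0A\,h(x-y)$, and the operator $T_\nu$ with this kernel is a
bounded idempotent on $L^2(\R^d)$ with range $H=\{\nu f:f\in V_{K,2}\}$. Let $P$
be the orthogonal projection onto $H$ and put $k_x=P\big(K_\nu(x,\cdot)\big)$.
Then $x\mapsto k_x$ is continuous, $\|k_x\|_2\le CA$, and
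$g(x)=\langle g,k_x\rangle$ for $g\in H$. Define
\[
\Gamma=\int_\Omega k_x\otimes k_x\,dx,\qquad
\Lambda(\Omega)=\tr\Gamma=\int_\Omega\|k_x\|_2^2\,dx.
\]
For $g\in H$ we have $\langle\Gamma g,g\rangle=\int_\Omega g^2$, so
$0\le\Gamma\le I$ on $H$.

\begin{Lm}\label{trace}
Let $K\in\KK(A)$ and $\phi\in L^2(\R^d)\cap L^\infty(\R^d)$. Then
\[
\int\phi(x)^2\|k_x\|_2^2\,dx\le2\int\phi(x)^2K(x,x)\,dx
+7\iint K_\nu(x,y)^2\big(\phi(x)-\phi(y)\big)^2dx\,dy.
\]
\end{Lm}
\begin{pf}
Let $M$ be multiplication by $\phi$. The operators $T_\nu M$ and $MT_\nu$ are
Hilbert--Schmidt. Put $W=T_\nu M-MT_\nu$, so that the double integral in the
statement is $\|W\|_\HS^2$. For $g\in H$ we have $T_\nu Mg=Mg+Wg$, and the left
side belongs to $H$. Hence
\[
T_\nu M|_H=X+Y,\qquad X=PM|_H,\quad Y=PW|_H,
\]
and $Z:=(I-P)M|_H=-(I-P)W|_H$. In particular
$\|Y\|_\HS^2+\|Z\|_\HS^2\le\|W\|_\HS^2$. Summing over an orthonormal basis of
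$H$ gives
\begin{equation}\label{t1}
\int\phi(x)^2\|k_x\|_2^2\,dx=\|M|_H\|_\HS^2=\|X\|_\HS^2+\|Z\|_\HS^2.
\end{equation}
Since $T_\nu M$ maps into $H$ and $X$ is self-adjoint,
\begin{align}
\tr\big((T_\nu M)^2\big)=\tr\big((X+Y)^2\big)
&\ge\|X\|_\HS^2-2\|X\|_\HS\|Y\|_\HS-\|Y\|_\HS^2\nonumber\\
&\ge\tfrac12\|X\|_\HS^2-3\|Y\|_\HS^2.\label{t2}
\end{align}
On the other hand, $\int K_\nu(x,y)K_\nu(y,x)\,dy=K(x,x)$ by \eqref{class}.
Therefore
\begin{align}
\tr\big((T_\nu M)^2\big)&=\iint K_\nu(x,y)K_\nu(y,x)\phi(x)\phi(y)\,dx\,dy\nonumber\\
&=\int\phi(x)^2K(x,x)\,dx
-\frac12\iint K_\nu(x,y)K_\nu(y,x)\big(\phi(x)-\phi(y)\big)^2dx\,dy\nonumber\\
&\le\int\phi(x)^2K(x,x)\,dx+\tfrac12\|W\|_\HS^2,\label{t3}
\end{align}
where the last step is the Cauchy--Schwarz inequality. By
\eqref{t1}--\eqref{t3}, the left side of \eqref{t1} is at most
$2\int\phi^2K(x,x)\,dx+\|W\|_\HS^2+6\|Y\|_\HS^2+\|Z\|_\HS^2$, which proves the
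lemma.
\end{pf}

\begin{Lm}\label{approx}
If $K\in\KK(A)$, then $\Lambda(\Omega)\le C\Cp_A(\Omega)$. Consequently, for
every $\varepsilon>0$ there is a subspace of $V_{K,2}$ of dimension at most
$C\varepsilon^{-2}\Cp_A(\Omega)$ which contains, for each $f\in V_{K,2}$, a
function $f_\varepsilon$ with
$\|f-f_\varepsilon\|_{L^2_\nu(\Omega)}\le\varepsilon\|f\|_{L^2_\nu(\R^d)}$.
\end{Lm}
\begin{pf}
Let $u$ be admissible in \eqref{cap} and apply Lemma \ref{trace} to
$\phi=\sum_au(a)1_{Q_a}$. The left side is at least $\Lambda(\Omega)$, and the
right side is at most $C\EE_A(u)$. This gives the first claim. The operator
$\Gamma$ has at most $\varepsilon^{-2}\Lambda(\Omega)$ eigenvalues larger than
$\varepsilon^2$. Take for $\nu f_\varepsilon$ the orthogonal projection of
$\nu f$ onto the span of the corresponding eigenvectors.
\end{pf}

For comparison, we record what the hypotheses of \cite{PS} and \cite{JZL} give.

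\begin{Lm}\label{old}
Let $K\in\KK(A)$. If $\nu\equiv1$ and $K$ is symmetric, then
$\Lambda(\Omega)\le A|\Omega|$. If $K$ satisfies \eqref{joint}, then
$\Lambda(\Omega)\le\dim V_{K,2}\le CA$.
\end{Lm}
\begin{pf}
In the first case $k_x=K(x,\cdot)$, so $\|k_x\|_2^2=K(x,x)\le A$. In the second
case $K_\nu\in L^2(\R^{2d})$. Thus $T_\nu$ is a compact idempotent, and it has
finite rank $\tr(T_\nu^2)=\int K(x,x)\,dx\le CA$. Finally,
$\tr\Gamma\le\dim H$.
\end{pf}

\section{Capacity of $C_R$}

In this section, we compute $\Cp_A(C_R)$ for all $d\ge1$ and $\alpha>d$.

\begin{Lm}\label{cube}
For $A\ge1$ and every positive integer $R$,
\[
\Cp_A(C_R)\asymp AR^d+
\begin{cases}
A^{2\alpha/(2\alpha-1)},&d=1,\ 1<\alpha<3/2,\\
A^{3/2}\sqrt{\ln(2A)},&d=1,\ \alpha=3/2,\\
A^{3/2},&d=1,\ \alpha>3/2,\\
A^2/\ln(2+\sqrt A/R),&d=2,\\
A^2R^{d-2},&d\ge3.
\end{cases}
\]
\end{Lm}
\begin{pf}
By Parseval's identity,
$\EE_A(u)=(2\pi)^{-d}\int_{[-\pi,\pi]^d}\Phi|\widehat u|^2$, where
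\[
\Phi(\xi)=A+A^2\psi(\xi),\qquad
\psi(\xi)=\sum_{k\in\Z^d}h(k)^2\big(1-\cos(k\cdot\xi)\big).
\]
Put $t=\|\xi\|_\infty\le\pi$. We claim that $\psi(\xi)\asymp\Psi(t)$, where
\[
\Psi(t)=
\begin{cases}
t^2,&2\alpha>d+2,\\
t^2\ln(2\pi/t),&d=1,\ \alpha=3/2,\\
t^{2\alpha-1},&d=1,\ \alpha<3/2.
\end{cases}
\]
In the first case, the upper bound follows from
$\sum h(k)^2\|k\|_1^2<\infty$ and the lower bound from the terms with
$\|k\|_1=1$. In the other two cases, the terms with $1\le|k|\le\pi/t$ are
comparable to $t^2|k|^{2-2\alpha}$, and their sum is comparable to $\Psi(t)$. The
remaining terms contribute at most $Ct^{2\alpha-1}$. This proves the claim. Note
that $\Psi$ increases on $(0,\pi]$.

Let $I=\{\xi:\|\xi\|_\infty\le1/(dR)\}$ and $J=(2\pi)^{-d}\int_I\Phi^{-1}$. Define
$u$ by $\widehat u=2\cdot1_I/(J\Phi)$. For $a\in E=\{-R,\dots,R-1\}^d$ and
$\xi\in I$ we have $\cos(a\cdot\xi)\ge1/2$. Hence $u\ge1$ on $E$, and
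$\Cp_A(C_R)\le\EE_A(u)=4/J$.

Conversely, let $v=(2R)^{-d}1_E$. Every admissible $u$ satisfies
\[
1\le\Big(\sum_au(a)v(a)\Big)^2\le
\EE_A(u)\,(2\pi)^{-d}\int_{[-\pi,\pi]^d}|\widehat v|^2\Phi^{-1}.
\]
On $I$ we use $|\widehat v|\le1$. Outside $I$ we use
$\Phi^{-1}\le C\inf_I\Phi^{-1}$ and
$\int|\widehat v|^2=(\pi/R)^d\le C|I|$. The last integral is therefore at most
$CJ$, and
\[
\frac1{\Cp_A(C_R)}\asymp J\asymp\int_0^{1/(dR)}\frac{t^{d-1}\,dt}{A+A^2\Psi(t)}.
\]
In the three cases of $\Psi$, let $t_0$ be $A^{-1/2}$, $(A\ln(2A))^{-1/2}$ and
$A^{-1/(2\alpha-1)}$, respectively. Then $A\Psi(t_0)\asymp1$. If $R\ge1/t_0$, we
get $J\asymp A^{-1}R^{-d}$. Suppose that $R<1/t_0$. For $d=1$ there is $\beta>1$
with $\Psi(t)\ge c\Psi(t_0)(t/t_0)^\beta$ on $[t_0,\pi]$, so $J\asymp t_0/A$. For
$d=2$ we get $J\asymp A^{-2}\ln(2+\sqrt A/R)$, and for $d\ge3$ we get
$J\asymp A^{-2}R^{2-d}$. These are the stated orders.
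\end{pf}

\section{An extremal kernel in $\KK(A)$}

In this section, we construct a kernel whose range contains $c\Cp_A(\Omega)$
independent functions supported in $\Omega$. The idea is as follows. A
projection of rank $r$ on $Q_a$ contributes $r$ to $\int_{Q_a}K(x,x)\,dx$, and
\eqref{class} allows only $A$. However, a rank one idempotent that lives on two
cubes can split its trace as $t+(1-t)$ for any real $t$. We use such idempotents
to carry the excess trace away from $\Omega$, along the gradient of an
equilibrium potential. Character sums then keep the kernel small off the
diagonal.

\begin{Lm}[Weil; {\cite[Theorem 5.38]{LN}}]\label{weil}
Let $\operatorname{Tr}:\F_{2^j}\to\F_2$ be the trace, and let $q$ be a polynomial
over $\F_{2^j}$ of odd degree $n$. Then
$\big|\sum_{z\in\F_{2^j}}(-1)^{\operatorname{Tr}q(z)}\big|\le(n-1)2^{j/2}$.
\end{Lm}

Let $G=\F_2^m$ and $\chi_\xi(g)=(-1)^{\xi\cdot g}$ for $\xi,g\in G$. The next
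lemma adapts the classical construction of dual BCH codes
\cite[Chapter 9]{MS} to sets of prescribed size.

\begin{Lm}\label{flat}
Let $j_0,s,m$ be positive integers with $m\le sj_0$. Let $r$ be a positive
multiple of $2^{j_0}$, and let $Z\subset G$ satisfy $r(r+\sharp Z)<2^m$. Then
there are $S\subset G\setminus Z$ with $\sharp S=r$ and $\sigma:S\to\{\pm1\}$ such
that
\begin{equation}\label{flatb}
\Big|\sum_{\xi\in S}\chi_\xi(g)\Big|\le7s\sqrt r\quad(g\ne0),\qquad
\Big|\sum_{\xi\in S}\sigma(\xi)\chi_\xi(g)\Big|\le7s\sqrt r\quad(g\in G).
\end{equation}
\end{Lm}
\begin{pf}
Let $j_0\le j\le m$. The polynomials $\sum_{i=1}^sc_iz^{2i-1}$ over $\F_{2^j}$ form
an $\F_2$-space of dimension $sj\ge m$. Choose an injective linear map
$g\mapsto q_g$ from $G$ into this space whose image contains all the polynomials
$c_1z$. For $z\in\F_{2^j}$, define $\xi(z)\in G$ by
$\xi(z)\cdot g=\operatorname{Tr}q_g(z)$ for all $g$. The map $z\mapsto\xi(z)$ is
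injective, because the trace form is nondegenerate. Let $S_j$ be its image and
put $\sigma(\xi(z))=(-1)^{\operatorname{Tr}z^{2s+1}}$. Apply Lemma \ref{weil} to
$q_g$ for $g\neq0$, and to $q_g+z^{2s+1}$ for all $g$. It shows that the two sums
in \eqref{flatb}, taken over $S_j$, are at most $2s2^{j/2}$ in modulus.
Translating $S_j$ together with $\sigma$ changes these sums only by a sign.

Write $r$ as a sum of distinct powers $2^j$; then $j_0\le j\le m$. Translate the
corresponding sets $S_j$ one after another, so that each avoids $Z$ and the
previous ones. At each step at most $r(r+\sharp Z)<2^m$ translations are
excluded. Let $S$ be the union. Then \eqref{flatb} follows from
$2s\sum2^{j/2}\le2s\sqrt r/(1-2^{-1/2})\le7s\sqrt r$.
\end{pf}

Next we choose the ranks. Put $\eta=(2\alpha-2d)/(2\alpha-d)\in(0,1)$ and let
$B\ge B_0:=\max\{5,2^{1/\eta}\}$. Let $r_0=2^{j_0}\ge2$ be the largest power of two
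not exceeding $B^\eta$. Set
\[
\ell=1\quad\text{if }2\alpha>d+2,\qquad
\ell=B^{1/(2\alpha-d)}\quad\text{otherwise}.
\]
In both cases,
\begin{equation}\label{par}
r_0\ell^d\le B,\qquad r_0\ell^{2\alpha}\le B^2.
\end{equation}
We call $\{a,b\}\subset\Z^d$ an edge, and write $a\sim b$, if
$0<\|a-b\|_1\le\ell$. Each $a$ lies on at most $3^d\ell^d$ edges.

\begin{Lm}\label{ranks}
There are positive multiples $r_a>B$ ($a\in E$) and $r_{ab}=r_{ba}$ ($a\sim b$) of
$r_0$, and real numbers $t_{ab}$ with $t_{ab}+t_{ba}=1$, such that the following
hold for all $a\in\Z^d$, with $r_a=0$ for $a\notin E$:
\begin{enumerate}
\item[(i)] $|t_{ab}|\sqrt{r_{ab}}\le CB\,h(a-b)$ for $b\sim a$;
\item[(ii)] $\big|r_a+\sum_{b\sim a}t_{ab}r_{ab}\big|\le CB$;
\item[(iii)] $r_a+\sum_{b\sim a}r_{ab}\le C_1B^2$, where $C_1=C_1(d,\alpha)\ge1$;
\item[(iv)] $\sum_{a\in E}r_a\ge c\Cp_B(\Omega)$.
\end{enumerate}
\end{Lm}
\begin{pf}
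For $a\sim b$ put $\theta_{ab}=B^2h(a-b)^2$. By \eqref{par},
$r_0\le4^\alpha\theta_{ab}$. Let
\[
\EE'(u)=B\sum_au(a)^2+\sum_{\text{edges }\{a,b\}}\theta_{ab}\big(u(a)-u(b)\big)^2.
\]
We first check that $\EE_B\le C\EE'$. If $2\alpha>d+2$, this follows from
$\sum h(k)^2\|k\|_1^2<\infty$ and
\[
\|u(\cdot+k)-u\|_2\le\|k\|_1\max_{\|e\|_1=1}\|u(\cdot+e)-u\|_2.
\]
Otherwise, the terms of $\EE_B(u)$ omitted in $\EE'(u)$ sum to at most
$CB^2\ell^{d-2\alpha}\|u\|_2^2=CB\|u\|_2^2$.

The form $\EE'$ is equivalent to the squared norm of $\ell^2(\Z^d)$, so it has a
unique minimizer $u$ subject to $u=1$ on $E$. Truncation to $[0,1]$ does not
increase $\EE'$, hence $0\le u\le1$. Put
\[
\mu(a)=Bu(a)+\sum_{b\sim a}\theta_{ab}\big(u(a)-u(b)\big).
\]
By minimality, $\mu=0$ outside $E$. On $E$ we have $B\le\mu\le CB^2$. Summation
by parts gives
\begin{equation}\label{mass}
\sum_{a\in E}\mu(a)=\sum_au(a)\mu(a)=\EE'(u)\ge c\Cp_B(\Omega).
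\end{equation}
For $a\sim b$, define
\[
\lambda_{ab}=\theta_{ab}\big(u(a)-u(b)\big)^2,\qquad
\tau_{ab}=-\theta_{ab}\big(u(a)-u(b)\big)\big(2-u(a)\big).
\]
Then $\tau_{ab}+\tau_{ba}=\lambda_{ab}$ and
$|\tau_{ab}|\le2\sqrt{\theta_{ab}\lambda_{ab}}$. Since $(2-u)\mu=\mu$, we also have
\begin{equation}\label{div}
\sum_{b\sim a}\tau_{ab}=-\mu(a)+Bu(a)\big(2-u(a)\big).
\end{equation}
Let $r_{ab}$ be the least multiple of $r_0$ larger than $\lambda_{ab}$. For
$a\in E$, let $r_a$ be the least multiple of $r_0$ larger than $\mu(a)$. Define
$t_{ab}$ by
\[
t_{ab}r_{ab}=\tau_{ab}+\tfrac12(r_{ab}-\lambda_{ab}).
\]
Then $t_{ab}+t_{ba}=1$, and
$|t_{ab}|\sqrt{r_{ab}}\le2\sqrt{\theta_{ab}}+\frac12\sqrt{r_0}\le C\sqrt{\theta_{ab}}$,
which is (i). By \eqref{div},
\[
r_a+\sum_{b\sim a}t_{ab}r_{ab}=\big(r_a-\mu(a)\big)+Bu(a)\big(2-u(a)\big)
+\frac12\sum_{b\sim a}(r_{ab}-\lambda_{ab}).
\]
The right side lies between $0$ and $r_0+B+3^d\ell^dr_0$, so (ii) follows from
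\eqref{par}. Item (iii) follows from $\sum_b\theta_{ab}\le CB^2$ and \eqref{par},
and (iv) follows from \eqref{mass}.
\end{pf}

\begin{Lm}\label{kernel}
Assume \eqref{H} and let $\kappa\ge1$. There is $A_0=A_0(d,\alpha,\omega,C_0,\kappa)$
such that, for all $A\ge A_0$ and all $\Omega$, some $K\in\KK(A)$ has the
following properties.
\begin{enumerate}
\item[(i)] $K$ is smooth, has bounded derivatives, and vanishes when $\|x-y\|_\infty$
is large. If $2\alpha>d+2$, it vanishes when $\|x-y\|_\infty>2$.
\item[(ii)] There are $N\ge c\Cp_A(\Omega)$ linearly independent functions
supported in $\Omega$ which belong to $V_{K,p}$ for every $1\le p<\infty$.
\item[(iii)] There are $N'\ge\max\{4,N/2\}$ disjoint boxes in $\Omega$ such that,
for each of these boxes $J$, there are nonzero $f,f'\in V_{K,2}$ supported in
$\Omega$ with
\[
|f|=|f'|\ \text{ on }\R^d\setminus J,\qquad
\|f\|_{L^2_\nu}^2\ge(1+\kappa)\|f'\|_{L^2_\nu}^2.
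\]
\end{enumerate}
\end{Lm}
\begin{pf}
Let $B\ge B_0$, to be fixed later, and take the numbers of Lemma \ref{ranks}.

\emph{Step 1: sets of characters.} Let $m$ be the least integer with
$2^m>2C_1^2B^4$. Since $j_0\ge\frac\eta2\log_2B$ and $j_0\ge1$, we have $m\le sj_0$
for an integer $s=s(d,\alpha)$. Enumerate the points of $E$ and the edges in one
sequence. Using Lemma \ref{flat}, choose successively sets $S_a\subset G$ of size
$r_a$, and sets $S_{ab}=S_{ba}\subset G$ of size $r_{ab}$ with signs $\sigma_{ab}=\sigma_{ba}$,
all satisfying \eqref{flatb}. At each step, take for $Z$ the union of the earlier
sets that have an index in common with the new one. This is allowed, because
Lemma \ref{ranks}(iii) gives $r\le C_1B^2$ and $r+\sharp Z\le2C_1B^2$. Put
$S_a=\emptyset$ for $a\notin E$. For every $a$, the sets $S_a$ and $S_{ab}$,
$b\sim a$, are now pairwise disjoint.

\emph{Step 2: the kernel.} Fix a nonnegative $\varphi\in C_c^\infty((0,1)^d)$ with
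$\|\varphi\|_2=1$. For a box $I$, let $\varphi_I$ be its affine copy on $I$,
normalized in $L^2$, so that $\|\varphi_I\|_\infty\le C|I|^{-1/2}$. Split every
$Q_a$ into two halves, and cut the first half into $2^m$ congruent boxes
$I_{a,g}$, $g\in G$. The functions
\[
e_{a,\xi}=2^{-m/2}\sum_{g\in G}\chi_\xi(g)\varphi_{I_{a,g}},\qquad a\in\Z^d,\ \xi\in G,
\]
are orthonormal. Moreover, $|e_{a,\xi}|\le C$, and $|e_{a,\xi}|$ does not depend on
$\xi$.

For $a\in E$, fix $\xi_a\in S_a$ and cut the second half of $Q_a$ into $r_a-1$
congruent boxes $J_{a,\xi}$, $\xi\in S_a\setminus\{\xi_a\}$. Let
$C_\nu=C_0\max_{[-1,1]^d}\omega$, so that $\sup_{Q_a}\nu\le C_\nu\inf_{Q_a}\nu$. Put
\[
f_{a,\xi_a}=e_{a,\xi_a},\qquad
f_{a,\xi}=e_{a,\xi}+C_\nu\sqrt\kappa\,\varphi_{J_{a,\xi}}
\quad(\xi\in S_a\setminus\{\xi_a\}).
\]
Define
\begin{align*}
K(x,y)={}&\sum_{a\in E}\sum_{\xi\in S_a}f_{a,\xi}(x)e_{a,\xi}(y)\\
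&+\sum_{\text{edges }\{a,b\}}\ \sum_{\xi\in S_{ab}}
\big(e_{a,\xi}+\sigma_{ab}(\xi)e_{b,\xi}\big)(x)\,
\big(t_{ab}e_{a,\xi}+t_{ba}\sigma_{ab}(\xi)e_{b,\xi}\big)(y).
\end{align*}
Each edge term is unchanged when $a$ and $b$ are swapped, and the sum is locally
finite. Different terms involve different members of the orthonormal system
$\{e_{a,\xi}\}$, and all the $\varphi_{J_{a,\xi}}$ are orthogonal to this system.
Since $t_{ab}+t_{ba}=1$, the functions of $x$ in the sum are biorthogonal to the
functions of $y$. Hence $K$ satisfies the identity in \eqref{class}, and
$Tf_{a,\xi}=f_{a,\xi}$. Property (i) is clear from the formula.

\emph{Step 3: size of the kernel.} We claim that
\begin{equation}\label{size}
|K(x,y)|\le CB\,h(a-b),\qquad x\in Q_a,\ y\in Q_b.
\end{equation}
The kernel vanishes unless $y\in I_{b,g'}$ for some $g'$, and either $a=b$ or
$a\sim b$. There are four cases.

If $x\in I_{a,g}$ and $a\sim b$, then \eqref{flatb} and Lemma \ref{ranks}(i) give
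\[
|K(x,y)|\le C|t_{ba}|\Big|\sum_{\xi\in S_{ab}}\sigma_{ab}(\xi)\chi_\xi(g+g')\Big|
\le C|t_{ba}|\sqrt{r_{ab}}\le CB\,h(a-b).
\]
If $x\in I_{a,g}$ and $a=b$, then
\[
|K(x,y)|\le C\Big|\sum_{\xi\in S_a}\chi_\xi(g+g')
+\sum_{a'\sim a}t_{aa'}\sum_{\xi\in S_{aa'}}\chi_\xi(g+g')\Big|.
\]
For $g=g'$, this is at most $CB$ by Lemma \ref{ranks}(ii). For $g\ne g'$, it is at
most
\[
C\sqrt{r_a}+C\sum_{a'\sim a}|t_{aa'}|\sqrt{r_{aa'}}\le CB+CB\sum_{k\in\Z^d}h(k)\le CB
\]
by \eqref{flatb}, Lemma \ref{ranks}(i), (iii) and $\alpha>d$. Finally, let $x$ lie
in the second half of $Q_a$. Then $K(x,y)=0$ unless $a=b\in E$ and $x\in J_{a,\xi}$
for some $\xi$, and in that case
\[
|K(x,y)|=C_\nu\sqrt\kappa\,\varphi_{J_{a,\xi}}(x)|e_{a,\xi}(y)|\le C\sqrt{r_a}\le CB.
\]
This proves \eqref{size}.

By \eqref{H}, either $\ell=1$ or $\omega$ is bounded, so $\omega(x-y)\le C$ on the
support of $K$. Thus $|K(x,y)|\omega(x-y)\le C_2B\,h(x-y)$ with a constant
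$C_2\ge1$ independent of $B$ and $\Omega$. Take $A_0=C_2B_0$ and $B=A/C_2$. Then
$K\in\KK(A)$.

\emph{Step 4: the range.} The $f_{a,\xi}$ are linearly independent and supported
in $\Omega$. Their number is
\[
N=\sum_{a\in E}r_a\ge c\Cp_B(\Omega)\ge cC_2^{-2}\Cp_A(\Omega),
\]
which proves (ii). There are $N'=\sum_{a\in E}(r_a-1)$ boxes $J_{a,\xi}$, and
$N'\ge\max\{4,N/2\}$ because $r_a>5$. For $J=J_{a,\xi}$, take $f=f_{a,\xi}$ and
$f'=f_{a,\xi_a}$. Their moduli agree outside $J$, and
\[
\|f\|_{L^2_\nu}^2-\|f'\|_{L^2_\nu}^2=\kappa C_\nu^2\|\varphi_J\|_{L^2_\nu}^2
\ge\kappa\sup_{Q_a}\nu^2\ge\kappa\|f'\|_{L^2_\nu}^2.
\]
This proves (iii).
\end{pf}

By (i), this kernel also satisfies the modulus of continuity condition of
\cite{NS,PS,JZL}. By (ii), the order $\Cp_A(\Omega)$ in Lemma \ref{approx} is
optimal for each fixed $\varepsilon<1$. Indeed, given any subspace of dimension
less than $N$, some nonzero combination of the $f_{a,\xi}$ is orthogonal to it in
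$L^2_\nu(\Omega)$.

\section{Sampling size for $V_{K,p}(\Omega,\delta)$}

In this section, we turn the preceding estimates into bounds for the sampling
size. We need two known results.

\begin{Lm}[{\cite[Theorem 3.1 and Section 3.2]{Mi}}]\label{bern}
Let $X_1,\dots,X_n$ be independent, centred, self-adjoint Hilbert--Schmidt
operators on a separable Hilbert space, with $\|X_j\|\le M$. Suppose that
$\Sigma=\sum_j\mathbb EX_j^2$ is nonzero and of trace class. If $t>0$ and
$t^2\ge\|\Sigma\|+Mt/3$, then
\[
\operatorname{Prob}\Big(\Big\|\sum_jX_j\Big\|>t\Big)\le
14\,\frac{\tr\Sigma}{\|\Sigma\|}\exp\Big(-\frac{t^2/2}{\|\Sigma\|+Mt/3}\Big).
\]
\end{Lm}

\begin{Lm}[{\cite[Section 4]{CNW}}]\label{sparse}
Let $\Delta\ge1$ and $0<\gamma<1/2$. Let $F$ be a real matrix with $\|F\|\le1$ and
$\|F\|_\HS^2\le\Delta$. Then there is a diagonal matrix $\Pi$ with at most
$C\Delta\gamma^{-2}$ nonzero entries such that
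$\|(\Pi F)^T\Pi F-F^TF\|\le\gamma$. Here $C$ is absolute.
\end{Lm}

The following step is standard. It uses the operator Bernstein inequality as in
\cite{BG3}, with a density of the kind used in \cite{CM}.

\begin{Lm}\label{upper}
Let $K\in\KK(A)$, $\Delta\ge\max\{1,\Lambda(\Omega)\}$ and $0<\gamma<1$. Draw
$x_1,\dots,x_n$ independently from the density
\[
\rho(x)=\frac{\|k_x\|_2^2+\Delta/|\Omega|}{\Lambda(\Omega)+\Delta}\,1_\Omega(x),
\]
and put $w_j=1/(n\rho(x_j))$. With probability at least
$1-28\Delta\exp(-n\gamma^2/(6\Delta))$,
\begin{equation}\label{dev}
\Big|\sum_jw_j|f(x_j)\nu(x_j)|^2-\|f\|_{L^2_\nu(\Omega)}^2\Big|
\le\gamma\|f\|_{L^2_\nu(\R^d)}^2\qquad\text{for all }f\in V_{K,2}.
\end{equation}
Moreover, \eqref{dev} holds for some choice of at most $C\Delta\gamma^{-2}$ points
of $\Omega$ and weights $w_j\ge0$.
\end{Lm}
\begin{pf}
The inequality \eqref{dev} says that
$\|\sum_jw_jk_{x_j}\otimes k_{x_j}-\Gamma\|\le\gamma$. Put
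$Y_j=k_{x_j}\otimes k_{x_j}/\rho(x_j)$. Then $\mathbb EY_j=\Gamma$ and
$\|Y_j\|=\tr Y_j\le2\Delta$, so
$\mathbb E(Y_j-\Gamma)^2\le\mathbb EY_j^2\le2\Delta\Gamma$. With independent random
signs $\epsilon_j$, let $X_j=(Y_j-\Gamma)\oplus\epsilon_j\sqrt{2\Delta}$ on
$H\oplus\R$. Then
\[
\|X_j\|\le2\Delta,\qquad\|\Sigma\|=2n\Delta,\qquad
\tr\Sigma\le2n\Delta(\Lambda(\Omega)+1)\le4n\Delta^2.
\]
If $n\gamma^2\ge3\Delta$, Lemma \ref{bern} with $t=n\gamma$ gives the first claim.
If $n\gamma^2<3\Delta$, that claim is trivial.

For the second claim, take $n$ large and fix a sample with
$\|\frac1n\sum Y_j-\Gamma\|\le\gamma/2$. Let $F$ have the rows
$k_{x_j}/\sqrt{2n\rho(x_j)}$, written in an orthonormal basis of their span. Then
$F^TF=\frac1{2n}\sum Y_j$ has norm at most $1$ and trace at most $\Delta$. Apply
Lemma \ref{sparse} with $\gamma/4$, and take $w_j=\Pi_{jj}^2/(n\rho(x_j))$.
\end{pf}

The density $\rho$ is bounded, and $\rho\ge1/(2|\Omega|)$ on $\Omega$. For
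$\Omega=C_R$ it is therefore among the densities considered in \cite{JZL}. For
kernels of finite range, we can also treat every $p$.

\begin{Lm}\label{finite}
Let $K\in\KK(A)$ vanish for $\|x-y\|_\infty>2$, and let $1\le p<\infty$. Then the
restrictions of $V_{K,p}$ to $\Omega$ form a space of dimension at most
$C\Cp_A(\Omega)$.
\end{Lm}
\begin{pf}
Let $\Omega_t$ be the union of the cubes $Q_{a+k}$ with $a\in E$ and
$\|k\|_\infty\le t$. If $f\in V_{K,p}$, then $T(1_{\Omega_2}f)$ agrees with $f$ on
$\Omega$, belongs to $V_{K,2}$, and vanishes outside $\Omega_4$. After
multiplication by $\nu$, such functions are fixed by the operator $\Gamma$ of the
set $\Omega_4$. They therefore span a space of dimension at most
$\Lambda(\Omega_4)\le C\Cp_A(\Omega_4)$. If $u$ is admissible for $\Omega$ in
\eqref{cap}, then $\sum_{\|k\|_\infty\le4}|u(\cdot-k)|$ is admissible for
$\Omega_4$. Hence $\Cp_A(\Omega_4)\le81^d\Cp_A(\Omega)$.
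\end{pf}

We can now state the main result.

\begin{Tm}\label{main}
Let $\alpha>d$, $A\ge1$ and $0<\delta<1$. Let $\Omega$ be a finite union of unit
lattice cubes, and put $D=\Cp_A(\Omega)$.

\smallskip\noindent{\rm(I)} Let $K\in\KK(A)$, $0<\gamma<1-\delta$ and
$0<\varepsilon<1$.
\begin{enumerate}
\item[(a)] For $p=2$, there are $n\le C\gamma^{-2}D$ points of $\Omega$ and weights
for which \eqref{samp} holds with $L=1-\delta-\gamma$ and $U=1+\gamma$.
\item[(b)] For $p=2$, there is a density $\rho$ on $\Omega$, depending on $K$, such
that $n\ge C\gamma^{-2}D\ln(2D/\varepsilon)$ independent points from $\rho$, with
$w_j=1/(n\rho(x_j))$, satisfy the same inequality with probability at least
$1-\varepsilon$.
\item[(c)] If $K$ vanishes for $\|x-y\|_\infty>2$, then for each $1\le p<\infty$
there are $n\le CD$ points of $\Omega$ for which \eqref{samp} holds with equal
weights and some constants $L,U$, which may depend on $K$, $\Omega$, $p$ and
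$\delta$.
\end{enumerate}

\noindent{\rm(II)} Assume \eqref{H} and let $\kappa\ge1$. If $A$ exceeds a
constant depending only on $d,\alpha,\omega,C_0,\kappa$, then there is a smooth
$K\in\KK(A)$, vanishing for $\|x-y\|_\infty>2$ when $2\alpha>d+2$, with the
following properties.
\begin{enumerate}
\item[(a)] For any $n<cD$ points of $\R^d$, there is a nonzero function supported
in $\Omega$ which vanishes at all of them and belongs to $V_{K,p}$ for every
$1\le p<\infty$. Thus \eqref{samp} fails for every $p$, all weights and every
$L>0$.
\item[(b)] Let $p=2$, and draw $n\le cD\ln D$ independent points from any one
probability distribution on $\R^d$. With probability at least $1-C/\sqrt D$,
there are no weights for which \eqref{samp} holds with $U/L\le\kappa$.
\end{enumerate}
\end{Tm}
\begin{pf}
(I) By Lemma \ref{approx}, we may take $\Delta=CD$ in Lemma \ref{upper}. For
$f\in V_{K,2}(\Omega,\delta)$, the inequality \eqref{dev} implies \eqref{samp} with
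the stated constants. This proves (a) and (b). For (c), choose at most $CD$ points
of $\Omega$ that determine the finite dimensional space in Lemma \ref{finite}. On
that space, the sampled norm and the norm of $L^p_\nu(\Omega)$ are equivalent, and
\eqref{samp} follows from the definition of $V_{K,p}(\Omega,\delta)$.

(II) Take the kernel of Lemma \ref{kernel}. Functions of $V_{K,p}$ supported in
$\Omega$ belong to $V_{K,p}(\Omega,\delta)$. Fewer than $N$ linear conditions have a
nonzero solution in the $N$-dimensional space of Lemma \ref{kernel}(ii). This
proves (a).

For (b), suppose that one of the $N'$ boxes of Lemma \ref{kernel}(iii) contains no
sampling point. The corresponding functions $f$ and $f'$ then give the same sum in
\eqref{samp}, whatever the weights are. Hence \eqref{samp} forces
$L\|f\|_{L^2_\nu}^2\le U\|f'\|_{L^2_\nu}^2$, so that $U/L\ge1+\kappa$.

It remains to estimate the probability that every box is hit, which is the usual
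coupon collector bound. Let $n\le\frac18N'\ln N'$, and let $Z$ be the number of
empty boxes. At least $N'/2$ boxes have probability at most $2/N'\le1/2$, so
\[
\mathbb EZ\ge\frac{N'}2\Big(1-\frac2{N'}\Big)^n\ge\frac{N'}2e^{-4n/N'}
\ge\frac{\sqrt{N'}}2.
\]
If two disjoint boxes have probabilities $p_1$ and $p_2$, then
$(1-p_1-p_2)^n\le(1-p_1)^n(1-p_2)^n$. Therefore
$\operatorname{Var}Z\le\mathbb EZ$, and Chebyshev's inequality gives
$\operatorname{Prob}(Z=0)\le2/\sqrt{N'}$. Finally, $N'\ge cD$ and $D\ge A$, so
$N'\ln N'\ge cD\ln D$ when $A$ is large. This completes the proof.
\end{pf}

If $\kappa>1/(1-\delta)$, then $(1+\gamma)/(1-\delta-\gamma)\le\kappa$ for small
$\gamma$. Thus (I)(a), (b) and (II)(a), (b) match for $p=2$. When $2\alpha>d+2$,
(I)(c) and (II)(a) match for every $p$ among the kernels that vanish for
$\|x-y\|_\infty>2$. For $p\ne2$ and general kernels in $\KK(A)$, we have proved only
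the lower bound.

Part (II) allows all weights and all distributions, so it applies to the sampling
inequality of \cite{JZL}. Take $p=2$, a fixed cube and large $A$. Under
\eqref{joint}, Lemmas \ref{old} and \ref{upper} show that $O(A\ln A)$ weighted
random samples suffice. Under off-diagonal decay alone and with $2\alpha>d+2$,
Lemma \ref{cube} and Theorem \ref{main} show that the worst-case number has order
$A^{3/2}\ln A$ for $d=1$, order $A^2$ for $d=2$, and order $A^2\ln A$ for $d\ge3$.

\begin{thebibliography}{99}
\bibitem{BG1} R. F. Bass, K. Gr\"ochenig, Random sampling of multivariate
trigonometric polynomials, SIAM J. Math. Anal. 36 (2005), 773--795.
\bibitem{BG2} R. F. Bass, K. Gr\"ochenig, Random sampling of bandlimited
functions, Israel J. Math. 177 (2010), 1--28.
\bibitem{BG3} R. F. Bass, K. Gr\"ochenig, Relevant sampling of band-limited
functions, Illinois J. Math. 57 (2013), 43--58.
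\bibitem{CM} A. Cohen, G. Migliorati, Optimal weighted least-squares methods,
SMAI J. Comput. Math. 3 (2017), 181--203.
\bibitem{CNW} M. B. Cohen, J. Nelson, D. P. Woodruff, Optimal approximate matrix
product in terms of stable rank, ICALP 2016; full version arXiv:1507.02268.
\bibitem{FX} H. F\"uhr, J. Xian, Relevant sampling in finitely generated
shift-invariant spaces, J. Approx. Theory 240 (2019), 1--15.
\bibitem{GKLNT} J. Giol, L. V. Kovalev, D. Larson, N. Nguyen, J. E. Tener,
Projections and idempotents with fixed diagonal and the homotopy problem for unit
tight frames, arXiv:0906.0139.
\bibitem{JZL} Y. Jiang, Y. Zhang, W. Li, Random sampling stability in weighted
reproducing kernel subspaces of $L^p_\nu(\R^d)$, arXiv preprint, 2020.
\bibitem{La} H. J. Landau, Necessary density conditions for sampling and
interpolation of certain entire functions, Acta Math. 117 (1967), 37--52.
\bibitem{LSX} Y. Li, Q. Sun, J. Xian, Random sampling and reconstruction of
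concentrated signals in a reproducing kernel space, Appl. Comput. Harmon. Anal.
54 (2021), 273--302.
\bibitem{LN} R. Lidl, H. Niederreiter, Finite Fields, 2nd ed., Cambridge
University Press, 1997.
\bibitem{LW} J. Loreaux, G. Weiss, Diagonality and idempotents with applications
to problems in operator theory and frame theory, arXiv:1410.7441.
\bibitem{MS} F. J. MacWilliams, N. J. A. Sloane, The Theory of Error-Correcting
Codes, North-Holland, 1977.
\bibitem{MRSV} F. Marceca, J. L. Romero, M. Speckbacher, L. Valentini, Spectral
deviation of concentration operators on reproducing kernel Hilbert spaces,
arXiv:2603.10813.
\bibitem{Mi} S. Minsker, On some extensions of Bernstein's inequality for
self-adjoint operators, Statist. Probab. Lett. 127 (2017), 111--119;
arXiv:1112.5448.
\bibitem{NS} M. Z. Nashed, Q. Sun, Sampling and reconstruction of signals in a
reproducing kernel subspace of $L^p(\R^d)$, J. Funct. Anal. 258 (2010),
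2422--2452.
\bibitem{PS} D. Patel, S. Sampath, Random sampling in reproducing kernel subspaces
of $L^p(\R^n)$, arXiv:1909.13613.
\end{thebibliography}

\end{document}
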